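# Local Stability of PD Controlled Walking without a Contact Model: Soft Gaits with Nearly Vertical Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for walking robots normally fix the contact sequence, pin the stance foot and prescribe an impact map. We prove a theorem for joint PD control that does none of these. The robot has a floating base and walks on level ground, in the plane or in space. We assume only that the ground pushes within a friction cone and dissipates a fixed fraction of the work it exchanges, up to a small tolerance. Slip, bouncing, simultaneous impacts and nonunique solutions are allowed.

The restrictions fall on the gait. Its feet land and lift at zero velocity. Its horizontal ground force is sufficiently small, also in comparison with the lift-off acceleration. In each phase it is either supported on a nondegenerate stance or pivots about one axis. Pivoting requires the usual stability condition on the zero dynamics, and an attitude feedback acting on the clock of the reference. For high gains, every nearby solution then converges, up to horizontal drift and heading, to a neighborhood of the gait that shrinks with the inverse gain and the tolerance. Measured in energy, the basin does not depend on the gain.

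The theorem applies to slowed statically stable gaits with such contacts, and to a dynamic point-foot gait that we construct. On the latter, PD laws that are phased by the configuration and designed for a pinned foot have no gain-independent basin.

## 1. Introduction

Joint PD control is the usual low-level controller of a legged robot, largely because it needs no model. Its stability for fully actuated arms is classical [2]. Kolathaya [1] carried the analysis over to underactuated bipeds. He showed that a stable orbit of the hybrid zero dynamics (HZD) is locally exponentially ultimately bounded under high-gain PD control, provided the outputs depend weakly on the unactuated coordinates.

That theorem, like the model-based results before it [3, 4], concerns a hybrid model. The stance foot never slips or lifts, and a known map describes each impact. Yet contact is the least well modeled part of a walking robot. A stiff joint also turns a small tracking error into a large contact force, so these assumptions are least safe at high gain. Since a PD law makes sense in every contact mode, one would like a guarantee that is equally indifferent to the contact model.

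The difficulty is that even standing can fail. Equilibrium forces strictly inside the friction cones may coexist with solutions that tip, slide or chatter away [6, 7, 8]. The zero moment point criterion [5] therefore shows that a gait is feasible, without showing that it is stable. Table 1 summarizes the closest results. To our knowledge, those that leave the contact sequence free concern equilibria, and those for gaits fix a contact law and a family of modes.

| Contact model | Motion | Results |
|---|---|---|
| Pinned foot, plastic impact | Gaits | [3, 4]; PD control [1] |
| Specified slip modes, or one bouncing contact | Gaits, Zeno equilibria | [12, 13, 14] |
| Specified law, free contact sequence | Equilibria | [7–11] |
| Any law obeying Definition 1 | Soft gaits with nearly vertical load | Theorem 1 |

*Table 1. Stability results, arranged by what they assume about contact.*

We prove ultimate boundedness for all solutions of all contact laws that obey a few inequalities. The gait must have soft contacts, a nearly vertical load, a sufficiently brisk lift-off, and at most one free rotation in each phase. The result does not contain that of [1], which allows hard impacts and more underactuation in the pinned model.

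The main step is Lemma 2. Joint damping and the ground together remove the energy of a disturbance in a time proportional to its square root, uniformly in the gain. We prove this by showing that a lossless limit motion must be at rest. No contact modes are enumerated.

Several ingredients are borrowed. The gain scaling and the form of the conclusion follow [1]. Energy functions with height terms, and frozen coefficients near an equilibrium, appear in [7, 8, 9]. We describe impacts as Halm and Posa do [15], and Step 1 of Lemma 2 is related to their proof that impacts terminate. Impact-free gaits go back to [16], and control of the reference clock to [17]. The fractional-power feedback is from [18], and finite-time feedback was used for walking in [19].

**Organization.** Section 2 describes the robot, the ground and the gaits. Section 3 gives the controller, the assumptions and the error dynamics. Section 4 states the main results, and Section 5 proves them. Section 6 treats static and point-foot walking.

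## 2. Robot walking model

**Notation.** The upward unit vector is $\mathbf z$, and the ground is the plane of height zero. Planar robots move in a vertical plane of $\mathbb R^3$. We write $\lceil x\rfloor^\alpha=|x|^\alpha\operatorname{sgn}x$.

### 2.1 Robot model

The robot is a tree of rigid links in dimension $d\in\{2,3\}$, with $m$ revolute joints, all actuated. Its base has position $p$ and orientation $Q$, and its joint angles are $q$. The velocity $v$ consists of the body-frame twist of the base and $\dot q=B^Tv$. A vector with $B^Tv=0$ is a *rigid twist*.

Finitely many points $w_i$, fixed to the links, can touch the ground. They have velocities $\dot w_i=J_iv$ and heights $h_i=\mathbf z\cdot w_i$. The equation of motion is

$$D(q)\,dv+H(q,Q^T\mathbf z,v)\,dt=Bu\,dt+\sum_iJ_i^T\,d\Lambda_i. \tag{1}$$

Here $D$ is positive definite, the coefficients are smooth, and $Q^TJ_i$ depends only on $q$. The vector $\Lambda_i$ is the impulse accumulated at $w_i$, and $|d\Lambda|=\sum_i|d\Lambda_i|$.

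All variables, including the nondecreasing time $t$, are absolutely continuous functions of an auxiliary parameter. The configuration advances by $v\,dt$. An impact is a stretch on which time stands still while impulse accumulates. An *interval* is an interval of the parameter, and its *duration* is the time elapsed.

### 2.2 The ground

**Definition 1.** Let $\mu,\nu>0$ and $\delta\ge0$. A solution of (1) is on a *$(\mu,\nu,\delta)$-ground* if the following hold.

1. Each $d\Lambda_i$ lies in the upward friction cone with coefficient $\mu$.
2. We have $h_i\ge-\delta^2$, and $d\Lambda_i=0$ wherever $h_i>\delta^2$.
3. There is an absolutely continuous stored energy $U\ge0$ such that

$$dU+\sum_i\dot w_i\cdot d\Lambda_i\le-\sum_i(\nu|\dot w_i|-\delta)|d\Lambda_i|,\qquad U\,dt\le\delta^2|d\Lambda|. \tag{2}$$

We call $\nu$ the loss factor and $\delta$ the tolerance. The following laws are included.

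- *Rigid contact with Coulomb friction and Routh's inelastic impacts, in any order.* Normal impulses do no positive work. Hence (2) holds with $U=\delta=0$ and $\nu=\min(1,\mu)/\sqrt{1+\mu^2}$. Solutions of such a model exist [15].
- *Energetic restitution* [20] with coefficient $\sqrt{(1-\nu')/(1+\nu')}<1$. Let $U$ gain $1-\nu'$ times the normal work of compression and lose $1+\nu'$ times that of rebound. Then $\delta=0$ and $\nu=\min(\nu',\mu)/\sqrt{1+\mu^2}$.
- *Compliant ground* whose normal force vanishes at rebound speeds above $\delta'$, as in the Hunt–Crossley law [21], with Coulomb friction regularized at speed $\delta'$. Take $U=0$ and $\delta=(2+\mu)\delta'$. The definition holds while the penetration is below $\delta^2$.

Our results concern every solution that satisfies Definition 1. Uniqueness is not needed.

### 2.3 Gaits

A *gait* is a $C^1$ motion $(p^*,Q^*,q^*)(s)$, periodic up to a horizontal rigid motion. Its nominal time is $s$, its velocity is $v^*(s)$, and primes denote $d/ds$. A period consists of finitely many closed *phases*, on each of which the gait is smooth.

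In each phase a set $S$ of contact points rests on the ground. Equation (1) holds with smooth torques $u^*$ and smooth forces $\lambda_i^*$, $i\in S$. Phases are of two kinds.

- In a *supported* phase, the points of $S$ affinely span the ground.
- In a *pivoting* phase, $S$ consists of $d-1$ distinct points. The robot is free to rotate about the horizontal axis through them, which for $d=2$ is normal to the plane.

Pivoting phases include planar point-foot walking and spatial walking on a foot edge or on two feet of a quadruped. In such a phase, $\sigma^*(s)$ and $I^*(s)$ are the angular momentum and the moment of inertia about the axis.

## 3. PD tracking with underactuation

### 3.1 Outputs and control

The controller has one internal variable, a clock $s(t)$. With $k>0$ fixed and $\epsilon$ large, the joint law is

$$e=q-q^*(s),\qquad u=-\epsilon^2e-k\epsilon\dot e. \tag{3}$$

Put $\Gamma=Q^*(s)Q^T\mathbf z$. This vector equals $\mathbf z$ when the base has its nominal tilt. In a pivoting phase let $\mathbf n$ be the unit vector along the nominal axis, and define the tilt error $\varphi=\Gamma\cdot(\mathbf z\times\mathbf n)$. The clock obeys

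$$\ddot s=\gamma(s)(1-\dot s^2)+\frac{I^*(s)}{\sigma^*(s)}u_s,\qquad u_s=\lceil\varphi\rfloor^{1/3}+\lceil\dot\varphi\rfloor^{1/2}, \tag{4}$$

where $\gamma=\sigma^{*\prime}/\sigma^*$. In a supported phase we set $\varphi=0$, omit the last term, and take for $\gamma$ a positive constant.

The controller uses no feedforward torque and no contact sensor. If every phase is supported and $\dot s(0)=1$, it simply plays back the joint trajectory.

### 3.2 Assumptions

**Assumption 1 (soft contacts).** In the interior of a phase, points outside $S$ are strictly above the ground. If such a point is on the ground at an end of the phase, its velocity there is zero and its one-sided vertical acceleration is positive. At the start of a phase, this acceleration is also vertical.

Points of the last kind are *lifting points*. Let $a$ be their least initial acceleration. Let $b$ be their greatest initial distance from the axis over all pivoting phases, with $b=0$ if there is none.

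**Assumption 2 (pace).** In every pivoting phase $\sigma^*\neq0$, and we orient $\mathbf n$ so that $\sigma^*>0$. The integral of $\gamma$ over a period is positive.

If some phase is supported, the integral can be made positive by the choice of $\gamma$. If all phases pivot, the condition says that the product of the ratios $\sigma^{*+}/\sigma^{*-}$ at the changes of support is below one. This is the HZD stability condition [3, 22].

A *stance* consists of a configuration, a set $S$ on the ground of one of the two kinds above, and loads $N_i>0$, $i\in S$. For $d=3$ we require that the center of pressure $\sum N_iw_i/\sum N_i$ differ from each $w_i$, $i\in S$. Stances are taken modulo horizontal rigid motions.

**Assumption 3 (load).** There are loads $N_i(s)$, smooth on each phase, with $|\lambda_i^*-N_i\mathbf z|\le\eta$. The resulting stances lie in a compact set $\mathcal K$ of stances.

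### 3.3 Error dynamics

Define

$$\tilde v=v-\dot s\,v^*(s),\qquad \Delta=|\Gamma-\mathbf z|+|\mathbf z\cdot(p-p^*(s))|,\qquad\vartheta=\delta+1/\epsilon.$$

Note that $B^T\tilde v=\dot e$. Our measure of distance from the gait is

$$X=|\tilde v|+\epsilon|e|+\Delta+|\dot s-1|+U.$$

It ignores horizontal position and heading, which a slip changes permanently.

**Constants.** The symbol $C_0$ denotes constants that depend only on the robot, $\mathcal K$, $\mu$, $\nu$ and $k$. We assume $\eta\le1$, fix a small $\kappa\in(0,1]$, and put $\bar\eta=\eta+\kappa$. We work in the region $X,\vartheta\le r_1$, where $r_1$ is small in terms of the gait and $\kappa$. The constants $C$, $c$, and those in $O(\cdot)$ and $\lesssim$, may also depend on the gait and on $\kappa$. None depends on $\epsilon$, $\delta$ or the solution.

Subtracting the gait from (1) gives

$$D\,d\tilde v=B(u-u^*)\,dt+\sum_iJ_i^Td\Lambda_i-\sum_{i\in S}N_iJ_i^T\mathbf z\,dt+f\,dt,\qquad|f|\le C_0\bar\eta. \tag{5}$$

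Indeed $f$ is a continuous function of the state, $\ddot s$ vanishes with $X$, and at $X=0$ only the differences $N_i\mathbf z-\lambda_i^*$ remain in $f$.

The contact velocities are

$$\dot w_i=J_i\tilde v+\bar v_i,\qquad\bar v_i=\dot s\,QQ^{*T}\big(w_i^{*\prime}+O(|e|)\big). \tag{6}$$

Thus $\bar v_i=O(|e|)$ for $i\in S$. The matrix $QQ^{*T}$ differs by $O(\Delta)$ from a rotation about the vertical.

If $\tilde\omega$ is the angular part of $\tilde v$, then

$$\dot\Gamma=\Gamma\times Q^*\tilde\omega,\qquad|\dot\varphi|\le|\tilde v|,\qquad|\dot\Delta|\lesssim|\tilde v|+\Delta. \tag{7}$$

The heights satisfy

$$|h_i-h_i^*-A(w_i^*)|\le C_0|e|,\qquad A(w)=(\Gamma-\mathbf z)\cdot(w-p^*)+\mathbf z\cdot(p-p^*). \tag{8}$$

The relative energy is

$$\hat E=\tfrac12\tilde v^TD\tilde v+\tfrac12\epsilon^2|e|^2+\sum_{i\in S}N_i(h_i+\delta^2)+U.$$

The function $A$ is affine. Its values at the stance points, together with $\varphi$, determine its horizontal gradient. Its vertical gradient is $O(\Delta^2)$. Since $|e|\le\hat E+\vartheta^2$, we obtain

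$$\Delta\lesssim\hat E+|\varphi|+\vartheta^2,\qquad\hat E\lesssim|\tilde v|^2+\epsilon^2|e|^2+\Delta+U+\vartheta^2, \tag{9}$$

$$h_i\ge\tfrac12h_i^*-C_0(\hat E+\vartheta^2)-b_i|\varphi|. \tag{10}$$

Here $b_i$ is the horizontal distance from $w_i^*$ to the axis.

An interval within one phase is *quiet* if only points of $S$ receive impulses on it. Those points may still slip and bounce.

In a pivoting phase, let $\xi(q)$ be the rigid twist of unit rotation about the axis through the actual stance points. Then $J_i\xi=0$ for $i\in S$. Put

$$I=\xi^TD\xi,\qquad\psi=\xi^TD\tilde v/I,\qquad y=\tilde v-\psi\xi,\qquad E=\hat E-\tfrac12I\psi^2.$$

Thus $\xi^TDy=0$, and $E$ is $\hat E$ with $y$ in place of $\tilde v$. In a supported phase put $\psi=0$, $y=\tilde v$ and $E=\hat E$. Finally, let

$$\rho=\big(\tfrac34|\varphi|^{4/3}+\tfrac12\psi^2\big)^{1/4}.$$

## 4. Main results

The lemmas hold under Assumptions 1–3, on a $(\mu,\nu,\delta)$-ground, and in the region $X,\vartheta\le r_1$. A subscript $0$ on $\hat E$, $E$ or $\rho$ denotes the value at the start of the interval.

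The first lemma limits the growth of the error while the support changes.

**Lemma 1.** *Consider an interval of duration $T\le1$ within one phase. Suppose that $-\bar v_i\cdot d\Lambda_i\le(\beta+C|e|)|d\Lambda_i|$ for all $i$, where $\beta\ge0$. Then, throughout the interval,*

$$\sqrt{\hat E}\le C\big(\sqrt{\hat E_0}+\beta+\vartheta\big)+C_0\bar\eta T.$$

The second shows that contact transients die out in finite time.

**Lemma 2.** *There is $\eta_1>0$, depending only on the robot, $\mathcal K$, $\mu$, $\nu$ and $k$, with the following property. If $\eta\le\eta_1$ and $r_1$ is small enough, then on every quiet interval $\sqrt E\lesssim\sqrt{E_0}+\vartheta$. After time $C\sqrt{E_0}$ we have $\sqrt E\lesssim\vartheta$.*

The third deals with the unactuated rotation.

**Lemma 3.** *Suppose that $\sqrt E+\vartheta\le\beta$ on a quiet interval of a pivoting phase. Then $\rho\lesssim\rho_0+\sqrt\beta$, and after time $C\rho_0$ we have $\rho\lesssim\sqrt\beta$. Moreover $|u_s|\lesssim\rho+\sqrt\beta$.*

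**Main theorem.**

**Theorem 1.** *Fix the robot, a compact set $\mathcal K$ of stances, and $\mu,\nu,k>0$. There is $\eta_0>0$ with the following property. Let a gait satisfy Assumptions 1–3, with*

$$\eta\le\eta_0,\qquad\eta(\eta+b)\le\eta_0a. \tag{11}$$

*Then there are $r,M,\lambda_0>0$ such that, whenever $\delta+1/\epsilon\le r$, the following holds. Every solution of (1), (3), (4) on a $(\mu,\nu,\delta)$-ground that starts at the midpoint of a phase with $X(0)\le r$ satisfies*

$$X(t)\le M\sqrt{X(0)}\,e^{-\lambda_0t}+M\sqrt{\delta+1/\epsilon} \tag{12}$$

*for as long as it is defined. If every phase is supported, the last term can be replaced by $M(\delta+1/\epsilon)$.*

**Remark 1.** The constants are uniform over the gain and over all contact laws with the given $\mu$ and $\nu$. The condition $X(0)\le r$ bounds the energy in the PD springs, so it allows joint errors of order $r/\epsilon$. Since $\dot s$ stays near one, the robot keeps walking. By (14) below, the impulse over any bounded time is bounded.

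**Remark 2.** If the nominal ground forces are exactly vertical, then $\eta=0$ and (11) is automatic. The theorem then applies to the same gait and the same law (3), (4) for *every* $\mu,\nu>0$. Only $r$, $M$ and $\lambda_0$ change.

## 5. Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1.** Define the dissipation $W$ by

$$dW=\epsilon|\dot e|^2dt+\sum_i|\dot w_i||d\Lambda_i|.$$

Differentiate $\hat E$, using (2), (3), (5) and (6). The spring terms cancel. The gravity terms cancel up to $O(|e|)\,dt$, and the derivatives of $D$ and $N_i$ contribute $O(\hat E)\,dt$. Both remainders are at most $\kappa\sqrt{\hat E}\,dt$ when $r_1$ is small. Also $|u^*\cdot\dot e|\le\frac12k\epsilon|\dot e|^2+C/\epsilon$. Hence

$$d\hat E+\min(k/2,\nu)\,dW\le\big(C_0\bar\eta\sqrt{\hat E}+C/\epsilon\big)dt+\delta|d\Lambda|-\sum_i\bar v_i\cdot d\Lambda_i. \tag{13}$$

Next multiply (5) by the rigid twist of unit vertical translation. The joint torques drop out, and the friction cone bounds $|d\Lambda_i|$ by a multiple of its vertical component. On an interval of duration $T$ this gives

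$$\int|d\Lambda|\le C_0\big(\sup|\tilde v|+T\big). \tag{14}$$

Let $R=\sup\sqrt{\hat E}$. Since $|e|\le\sqrt2R/\epsilon$, inequalities (13) and (14) give

$$R^2\le\hat E_0+C_0\bar\eta RT+CT/\epsilon+C_0(\delta+\beta+CR/\epsilon)(R+T).$$

For large $\epsilon$, the terms containing $R/\epsilon$ are absorbed by $R^2$ and $\kappa RT$. Now use $C(\vartheta+\beta)T\le\kappa^2T^2+C'(\vartheta+\beta)^2$ and solve for $R$. ∎

**Proof of Lemma 2.** On a quiet interval, multiplying (5) by $\xi^T$ removes all torques and impulses. Hence $|d\psi|\le C_0\bar\eta\,dt$. It follows that $y$ satisfies (5), with a new $f$ obeying the same bound. Since $J_iy=J_i\tilde v$ for $i\in S$ and $B^Ty=\dot e$, inequalities (13) and (14) hold with $E$ and $y$ in place of $\hat E$ and $\tilde v$.

*Claim.* There are $K,\theta_0,\eta_1>0$, depending only on the robot, $\mathcal K$, $\mu$, $\nu$ and $k$, such that each gait with $\eta\le\eta_1$ admits $c>0$ with the following property. Suppose $\vartheta/c\le R\le c$. Consider a quiet interval of duration at most $KR$, with $X\le c$ and $E_0\le R^2$. Then $E\le2R^2$ on it. If its duration equals $KR$, then $E\le(1-\theta_0)R^2$ at its end.

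The lemma follows from the claim. Apply it repeatedly, starting with $R=\max(\sqrt{E_0},\vartheta/c)$ and replacing $R$ each time by $\max(\sqrt{1-\theta_0}\,R,\vartheta/c)$. The durations before $R$ reaches $\vartheta/c$ form a geometric series.

*Scaling.* Suppose the claim is false. For $K=j$ and $\theta_0=\eta_1=j^{-3}$, there is then a gait that violates it for arbitrarily small $c$. Take $\kappa=j^{-3}$. Choose $c$ so small that every gait-dependent error below tends to zero, even after multiplication by $j$.

Divide $t$, $y$, $\dot e$ and $\Lambda_i$ by $R$. Divide $h_i$, $U$, $W$ and $E$ by $R^2$. Put $\hat e=\epsilon e/R$ and $\Omega=\epsilon R$. Then $\Omega\to\infty$, $\delta/R\to0$ and $u^*/\Omega\to0$. In the scaled variables,

$$d\hat e=\Omega\dot e\,dt,\qquad D\,dy=-\Omega B(\hat e+k\dot e)\,dt+\sum_{i\in S}J_i^T(d\Lambda_i-N_i\mathbf z\,dt)+(f-Bu^*)\,dt, \tag{15}$$

with $f\to0$.

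While $E\le2$, the total impulse is at most $C_0j$ by (14). The positive terms on the right of (13) therefore integrate to $o(1)$. So $E$ never reaches $2$, and it is the last assertion of the claim that fails. Consequently the duration is $j$, and

$$E\to1\ \text{ uniformly},\qquad W\to0. \tag{16}$$

Pass to a subsequence on which $S$ is fixed and the initial stances converge in $\mathcal K$. After a horizontal rigid motion, $D$, $J_i$, $\xi$ and $N_i$ converge uniformly to constants.

We will use one observation twice. Suppose that $y$ is Lipschitz in a parameter $\varsigma$, and let primes now denote $d/d\varsigma$. Suppose that $Dy'=F+\sum J_i^T\lambda_i$, and that $\lambda_i=0$ almost everywhere on $\{J_iy\ne0\}$. A Lipschitz function has zero derivative almost everywhere on its zero set. Thus $\lambda_i\cdot J_iy'=0$, and

$$y'^TDy'=F\cdot y'\quad\text{almost everywhere.} \tag{17}$$

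*Step 1: the joints lock.* We show that $(\hat e,\dot e)\to0$ uniformly on bounded time intervals.

Take any sequence of starting points at bounded times. From each, follow the solution for one unit of time, with parameter $\varsigma=\Omega t+\sum\mathbf z\cdot\Lambda_i$ measured from that point. The range of $\varsigma$ tends to infinity, while the impulse stays bounded by (14).

By (15), the functions $y$, $\hat e$, $\Lambda_i$ and $\Omega t$ are uniformly Lipschitz. A subsequence converges locally uniformly on $[0,\infty)$. Let $\chi$ and $\lambda_i$ be the derivatives of the limits of $\Omega t$ and $\Lambda_i$. Then

$$\hat e'=\chi\dot e,\qquad Dy'=-\chi B(\hat e+k\dot e)+\sum J_i^T\lambda_i,\qquad\int\chi=\infty,\qquad\int|\lambda_i|<\infty.$$

Since $W\to0$, we have $\chi\dot e=0$ and $|J_iy|\lambda_i=0$ almost everywhere. Hence $\hat e$ is constant. Also $B^Ty=\dot e$ vanishes almost everywhere on $\{\chi>0\}$, so $\chi B^Ty'=0$.

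By (17), $y$ is constant. Then $\int\chi=\infty$ forces $\dot e=0$. Finally, $B\hat e\int\chi=\sum J_i^T\int\lambda_i$ stays bounded, so $\hat e=0$. The starting points were arbitrary, which proves the assertion.

*Step 2: a lossless rigid motion.* Now use the parameter $\varsigma=t+\sum\mathbf z\cdot\Lambda_i$. Let the columns of a constant matrix $Y$ span the rigid twists. Since $Y^TB=0$, equation (15) shows that $Y^TDy$ is uniformly Lipschitz. By Step 1, a subsequence of $y$ converges locally uniformly to a Lipschitz rigid twist. Let $\chi=t'$ and $\lambda_i=\Lambda_i'$ in the limit. Then

$$Y^TDy'=\sum Y^TJ_i^T(\lambda_i-\chi N_i\mathbf z),\qquad\chi+\sum\mathbf z\cdot\lambda_i=1,\qquad h_i'=\chi\,\mathbf z\cdot J_iy. \tag{18}$$

The limit also has the following properties.

- The forces lie in their cones, the heights are bounded and nonnegative, and $h_i\lambda_i=|J_iy|\lambda_i=0$.
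- In a pivoting phase, $\xi^TDy=0$.
- The heights $h_i$ are the values at $w_i^*$ of an affine function. This follows from (8), because $|e|/R^2\to0$ and the affine rank of the stance points is constant.
- For $t\ge1$, we have $\frac12y^TDy+\sum N_ih_i=1$.

For the last property, (2) shows that $\int_0^1U\,dt\to0$ and that the total increase of $U$ tends to zero. Thus $U\to0$ for $t\ge1$, and (16) applies. By (14), $t\to\infty$ as $\varsigma\to\infty$.

Put $G=\sum N_i\,\mathbf z\cdot J_iy$. Since $y'$ is a rigid twist, the argument for (17) applies to (18) and gives

$$y'^TDy'=-\chi G'.$$

Where $\chi=0$, this yields $y'=0$ and hence $G'=0$. Where $\chi>0$, it yields $G'\le0$. As $\chi\le1$, we get $y'^TDy'\le-G'$ almost everywhere. Since $G$ is bounded, $\int_0^\infty|y'|^2<\infty$.

Translate $\varsigma$ to infinity and pass to a limit once more. Equations (18) and the four properties persist, and now $y$ is constant.

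*Step 3: the motion is at rest.* With $y'=0$, the forces $\lambda_i$ and $\chi N_i\mathbf z$ have the same resultant and the same moment. The vertical resultant gives $\sum\mathbf z\cdot\lambda_i=\chi\sum N_i$, so $\chi$ is a positive constant. The heights are bounded, and therefore $\mathbf z\cdot J_iy=0$ for all $i\in S$.

Horizontal forces on the ground have no moment about a line in the ground. Hence the loads $\mathbf z\cdot\lambda_i$ and $N_i$ have the same center of pressure. Because the heights are affine,

$$\chi\sum N_ih_i=\sum(\mathbf z\cdot\lambda_i)h_i=0.$$

At least $d-1$ distinct points carry load. For $d=3$ this holds because the center of pressure is not a stance point. Loaded points are at rest, so $y$ is a rotation about a horizontal axis through them.

In a supported phase, some stance point is off that axis and has zero vertical velocity, so $y=0$. In a pivoting phase, $y$ is a multiple of $\xi$ and is $D$-orthogonal to it, so again $y=0$. The energy is therefore zero, whereas it equals one. This proves the claim. ∎

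**Proof of Lemma 3.** Let $\sigma=\xi^TDv$. On a quiet interval, (1) gives $d\sigma=F\,dt$, where $F$ is a smooth function of $(q,Q^T\mathbf z,v)$. When the stance points are at rest, $F$ is the moment of gravity about the axis. So $F=\sigma^{*\prime}(s)$ when $\tilde v=e=\Delta=0$, whatever the value of $\dot s$. Hence

$$\dot\sigma=\sigma^{*\prime}(s)+O(|\tilde v|+|e|+\Delta).$$

By definition, $I\psi=\sigma-\dot s\,\xi^TDv^*(s)$. The derivative of the last product is

$$\sigma^*\ddot s+\sigma^{*\prime}\dot s^2+O(|e|+|\dot e|).$$

By (4), its first two terms add up to $\sigma^{*\prime}+I^*u_s$. Using (7) and (9), we find

$$\dot\varphi=\psi+O(\beta+\rho^3),\qquad\dot\psi=-\lceil\varphi\rfloor^{1/3}-\lceil\dot\varphi\rfloor^{1/2}+O(\beta+\rho^2). \tag{19}$$

This gives the stated bound on $u_s$.

Consider the $C^1$ function $V=\rho^5+\frac14\varphi\psi$. Since $|\varphi\psi|\le2\rho^5$, it is comparable to $\rho^5$. Without the remainders in (19),

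$$\dot V=-\tfrac54\rho|\psi|^{3/2}+\tfrac14\big(\psi^2-|\varphi|^{4/3}-\varphi\lceil\psi\rfloor^{1/2}\big)\le-\tfrac1{12}\rho^4.$$

Here we used $\frac54\rho\ge|\psi|^{1/2}$ and $|\varphi||\psi|^{1/2}\le\frac34|\varphi|^{4/3}+\frac14\psi^2$.

Now $|\partial_\varphi V|\lesssim\rho^2$ and $|\partial_\psi V|\lesssim\rho^3$, and $\lceil\cdot\rfloor^{1/2}$ is Hölder continuous with exponent $1/2$. Restoring the remainders gives

$$\dot V\le-\tfrac1{12}\rho^4+C\rho^2(\beta+\rho^3)+C\rho^3\big(\sqrt\beta+\beta+\rho^{3/2}\big).$$

We may assume $\beta\le1$, since $E$ and $\vartheta$ are small. For small $r_1$, the function $V^{1/5}$ therefore decreases at a fixed positive rate whenever $\rho\ge C\sqrt\beta$. The lemma follows. ∎

**Proof of Theorem 1.** Choose $\eta_0\le\min(1,\eta_1)$ so small that $C_0\eta_0\le1/128$, where $C_0$ is the constant in (22) below. By (11), we can then choose $\kappa$ so that

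$$C_0\bar\eta(\bar\eta+b+\kappa)\le a/64. \tag{20}$$

Choose a small $\tau>0$ such that, when a phase starts at $s_1$ and $0<s-s_1\le\tau$, every lifting point satisfies three conditions:

- $h_i^*\ge a(s-s_1)^2/4$;
- $b_i\le b+\kappa$ if the phase pivots;
- the angle between $w_i^{*\prime}$ and $\mathbf z$ is less than half of $\pi/2-\arctan\mu$.

Then choose $r_1$ small. In particular $\dot s\in[1/2,2]$.

By (8) and Assumption 1, a point outside $S$ can receive an impulse only if it is nominally on the ground at an end of the phase, and only if

$$s\text{ is within }C\sqrt{\Delta+|e|+\delta^2}\text{ of that end.} \tag{21}$$

For small $r_1$, this distance is less than $\tau$.

We prove (12) for as long as $X\le r_1$. For small $r$, the resulting bound is below $r_1$, so by continuity $X$ never reaches $r_1$.

*Settling.* Suppose a quiet interval starts with $\sqrt E+\rho^2\lesssim\beta_0$, where $\beta_0\ge\vartheta$ is small. By Lemmas 2 and 3, a bound of the same order holds throughout. Apply Lemma 3 again once $\sqrt E\lesssim\vartheta$. After time $C\sqrt{\beta_0}$ we obtain

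$$\sqrt E+\rho^2\lesssim\vartheta,$$

with a constant independent of the initial bound. We then call the solution *settled*.

By (9), $X-|\dot s-1|\lesssim\beta_0$ throughout the interval. Once the solution has settled, $\sqrt{\hat E}\lesssim\vartheta$ and $\Delta+|e|\lesssim\vartheta^{3/2}$. In a supported phase, the last bound improves to $\vartheta^2$.

The solution starts at a midpoint, so by (21) it is quiet for a fixed time. By (9), the preceding argument applies with $\beta_0=\sqrt{X(0)}+\vartheta$.

Put $\beta=\sqrt\vartheta$. If every phase is supported, put $\beta=L\vartheta$ instead, with $L$ a large constant. We show that a settled solution passes the next change of phase, at $s=s_1$, and settles again.

*Landing.* For a settled solution, the distance in (21) is smaller than $\beta$. By continuity, the solution stays quiet and settled until $s=s_1-\beta$.

On the remaining stretch, which lasts at most $2\beta$, every point that can touch has nominal speed $O(\beta)$. Lemma 1 and (6) give $\sqrt{\hat E}\lesssim\beta$. Then (7) gives $\Delta\lesssim\beta^2$.

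The variables $\tilde v$, $e$, $\Delta$ and $U$ are continuous at $s_1$. By (9), the new phase therefore starts with $\sqrt{\hat E}\lesssim\beta$ and $|\varphi|\lesssim\beta^2$.

*Lift-off.* Measure $t$ from the start of the new phase, and consider $s\le s_1+\tau$. A lifting point may strike the ground again. However, its nominal velocity makes an acute angle with every admissible impulse. By (6),

$$-\bar v_i\cdot d\Lambda_i\le C|e||d\Lambda_i|.$$

Lemma 1 and (7) now give

$$\sqrt{\hat E}\le C\beta+C_0\bar\eta t,\qquad|\varphi|\le C\beta(\beta+t)+C_0\bar\eta t^2.$$

Insert these bounds and $h_i^*\ge at^2/16$ into (10). Each lifting point then satisfies

$$h_i\ge\Big(\frac a{32}-C_0\bar\eta(\bar\eta+b+\kappa)\Big)t^2-C\beta(\beta+t). \tag{22}$$

By (20), this exceeds $\delta^2$ for $t\ge C\beta$. Beyond $s_1+\tau$, condition (21) excludes such contacts until the phase nears its end.

Thus a quiet interval begins at a time $C\beta$. Up to that time, $\sqrt{\hat E}\lesssim\beta$ and $\Delta\lesssim\beta^2$, so $\rho^2\lesssim\beta$. The solution settles again within time $C\sqrt\beta$. By induction, $X-|\dot s-1|\lesssim\beta$ at all times after the first settling period.

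*Pace.* Let $Z=\dot s^2-1$. By (4),

$$\frac{dZ}{ds}=-2\gamma Z+\frac{2I^*}{\sigma^*}u_s. \tag{23}$$

The last term is absent in supported phases. In a pivoting phase, $\int|u_s|\,ds$ has three contributions.

- During landing and lift-off, $u_s$ is bounded and the duration is $O(\beta)$.
- During settling, $|u_s|\lesssim\sqrt\beta$ and the duration is $O(\sqrt\beta)$.
- Once settled, $|u_s|\lesssim\sqrt\vartheta=\beta$.

Each phase therefore contributes $O(\beta)$. The first contributes an additional $O(\beta_0)$.

By Assumption 2, the homogeneous part of (23) is exponentially stable. Hence

$$|Z|\lesssim\sqrt{X(0)}\,e^{-\lambda_0t}+\beta.$$

Together with the bounds on $X-|\dot s-1|$, this proves both assertions. ∎

## 6. Results for static and point-foot walking

### 6.1 Statically stable gaits

**Corollary 1.** *Consider a periodic $C^1$ path, smooth on each phase, that satisfies Assumption 1 and has only supported phases. Suppose that on each closed phase the center of mass projects into the interior of the convex hull of the stance points. For $d=3$, suppose that it never projects onto one of those points. Then, for any $\mu,\nu,k>0$, every sufficiently slow uniform playback of the path satisfies Theorem 1, with ultimate bound $M(\delta+1/\epsilon)$.*

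**Proof.** Choose smooth positive loads $N_i$ that sum to the weight and whose center of pressure lies under the center of mass. Such loads exist locally, and a partition of unity joins them. They define a compact set $\mathcal K$ that does not depend on the speed.

Slow the path by a factor $T$. The inertial forces are then $O(T^{-2})$. Forces at stance points that span the ground can produce any wrench, so we may take $\eta=O(T^{-2})$. Meanwhile $a$ is a positive multiple of $T^{-2}$, and $b=0$. Thus (11) holds for large $T$. ∎

Here the number of legs is arbitrary, and the controller reads only the joint encoders.

### 6.2 A dynamic point-foot gait

Consider a planar biped with two point feet, mass $m_0$ and center of mass $p_c$. Let $L$ be its angular momentum about $p_c$. Forward rotation is counted as positive.

**Proposition 1.** *Suppose the biped has a posture with both feet at one point of the ground and $p_c$ at height $\ell>0$ above that point. Suppose that the seven linear forms $\dot p_c,\dot w_1,\dot w_2,L$ are independent there. Then the biped has a gait with only pivoting phases that satisfies Assumptions 1–3 with $\eta=0$. At midstance, this gait has $L^*<0<\sigma^*$.*

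The hypothesis holds, for example, for a torso with two sufficiently light legs bent at the knees. By Remark 2, Theorem 1 applies to this gait for every friction coefficient $\mu>0$ and every loss factor $\nu>0$.

**Proof.** Let $\Theta$ be a linear function of the base and joint angles whose differential at the posture is $L$. Complete $(p_c,w_1,w_2,\Theta)$ to local coordinates with further linear functions of the angles, and hold those fixed. Then $\dot\Theta=L$ up to a linear form in $(\dot p_c,\dot w_1,\dot w_2,L)$. The coefficients of that form are translation invariant and vanish at the posture.

Fix a step time $T$ with $gT^2<24\ell$, where $g$ is the acceleration of gravity. Let $\alpha$ be a small step length. For $|t-jT|\le T/2$, place the stance foot at $j\alpha$. Move the other foot from $(j-1)\alpha$ to $(j+1)\alpha$ along $\alpha$ times a fixed curve that satisfies Assumption 1. Prescribe

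$$p_c=\big(\alpha t/T+x_\alpha,\ \ell+\alpha\zeta(t)\big),$$

where $\zeta$ is smooth and $T$-periodic, with $\dot\zeta(T/2)<0$.

The ground force is vertical and equals $m_0(g+\alpha\ddot\zeta)>0$. For $|t|\le T/2$, the moment balance is

$$\dot L=m_0(\alpha t/T+x_\alpha)(g+\alpha\ddot\zeta).$$

The choice $x_\alpha=-\alpha^2\dot\zeta(T/2)/(gT)$ makes $L$ periodic. Thus, on each step,

$$L=\alpha\big(L_0+m_0gt^2/(2T)\big)+O(\alpha^2),$$

with $L_0$ free and $t$ measured from midstance.

Start $\Theta$ at its value in the posture. Then $\dot\Theta/\alpha=L_0+m_0gt^2/(2T)+O(\alpha)$, smoothly in $(\alpha,L_0)$. By the implicit function theorem, $\Theta$ returns to its initial value after two steps for some

$$L_0=-m_0gT/24+O(\alpha).$$

Both momentum balances hold, so the remaining generalized force is a joint torque. We have therefore constructed a gait, with $\eta=0$ and $L^*(0)<0$.

Its momentum about the stance foot is

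$$\sigma^*=\alpha m_0\Big(\frac\ell T-\frac{gT}{24}+\frac{gt^2}{2T}\Big)+O(\alpha^2)>0.$$

At each change of support, $\sigma^*$ jumps by $m_0\alpha^2\dot\zeta(T/2)<0$. This proves Assumption 2. ∎

### 6.3 Why the clock is dynamic

In [1], the reference is a function of the configuration. Such a law can fail as soon as the stance foot is allowed to leave the ground.

Let $\theta$ be the base angle of a planar robot. Let $e(\theta,q)\in\mathbb R^m$ be a smooth output that vanishes along a pivoting phase. Consider

$$u=-P(\theta,q)(\epsilon^2e+k\epsilon\dot e),$$

with $P$ smooth. Let $A_p$ be the matrix that multiplies $u$ in $\ddot e$ when the foot is pinned. Assumption 3 of [1] implies $\det(A_pP)>0$ for the law used there.

**Proposition 2.** *Suppose that $\det(A_pP)>0$ and $\sigma^*L^*<0$ at an instant of the phase. For every $r>0$ and all sufficiently large $\epsilon$, there is an initial state within $r$ of the gait, with $e=0$, from which $|\dot e|$ reaches $1$ before any point touches the ground.*

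**Proof.** With the foot pinned, $\sigma=I_p(\dot\theta+\mathcal A_p\dot q)$. In flight, $L=I_f(\dot\theta+\mathcal A_f\dot q)$. Here $I_p,I_f>0$, and $\mathcal A_p,\mathcal A_f$ are row vectors.

Joint torques do not enter the rate of the respective momentum. The two decoupling matrices therefore have the form

$$A_\bullet=\frac{\partial e}{\partial(\theta,q)}\begin{pmatrix}-\mathcal A_\bullet\\ \mathbf 1\end{pmatrix}M_\bullet,\qquad M_\bullet\succ0.$$

The Jacobian of $e$ has rank $m$, and its kernel is spanned by the gait velocity. Hence

$$\det A_\bullet=c_0\,(\theta^{*\prime}+\mathcal A_\bullet q^{*\prime})\det M_\bullet,$$

with the same $c_0\ne0$ in both cases. Since $\sigma^*L^*<0$, we get $\det(A_fP)<0$. So $A_fP$ has a negative real eigenvalue.

Raise the robot by $r/2$. Perturb its velocity by at most $r/2$, so that $\dot e$ is a small eigenvector for that eigenvalue. In the time variable $\epsilon t$, the function $x=\epsilon e$ converges in $C^1$ on bounded intervals to a solution of

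$$x''=-A_fP(x+kx').$$

Indeed, the configuration changes by $O(1/\epsilon)$, the centroidal momenta stay bounded, and these momenta together with $\dot e$ determine the velocity. Along the eigenvector, the limit equation is a saddle, and this solution is unbounded. Thus $|\dot e|$ reaches $1$ in time $O(1/\epsilon)$, while the robot is still in the air. ∎

On the gait of Proposition 1, none of these laws has a basin independent of the gain. The law (3), (4) has one. It keeps $\ddot s$ bounded, so at high frequency the joints act as passive springs and dampers in every contact mode.

## 7. Conclusions

For gaits with soft contacts and nearly vertical load that satisfy Assumptions 1–3 and (11), PD control has a stability guarantee that needs no contact sequence and no impact law. The analysis uses only the friction cone, a loss factor and a tolerance. It covers slowed statically stable walking and a class of dynamic underactuated gaits.

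The threshold $\eta_0$ comes from a compactness argument, and we give no numerical value for it. Torques are assumed unlimited, and the gait must be a motion of the actual robot. Hard landings, flight phases and single-point support in space are not covered. It would be useful to find the sharp bound on the horizontal load for a given friction coefficient and loss factor.
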